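# Existence Theorems for Control Problems of Bolza with Measurable Dependence on Functions of the State

Claude

*Autonomous unpublished manuscript*

Rockafellar's existence theorem for the extended-real-valued problem of Bolza requires the Lagrangian to be lower semicontinuous in the state. We prove the theorem, with the same convexity and growth hypotheses and the same conclusion, for Lagrangians that also contain arbitrary bounded Borel functions of finitely many smooth functions $\tau_j(t,x)$. Across the level surfaces of $\tau_j$, a semicontinuity inequality is required only at tangent velocities, provided that at each point at most one family of surfaces can be crossed in both directions. An example shows that this proviso cannot simply be omitted. An alternative condition on the Hamiltonian needs no such proviso.

For one function $\tau$ with $\nabla_x\tau\ne0$, and an integrand that is finite and continuous apart from its Borel coefficient, the tangential inequality is also necessary for compactness of the level sets, and the lower semicontinuous envelope is computed explicitly. The proofs rest on a flux identity for Young measures.

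## 1. Introduction

Let (P) be the problem of minimizing

$$\Phi(x)=\int_0^1L(t,x(t),\dot x(t))\,dt+l(x(0),x(1))$$

over the Banach space $\mathcal A$ of absolutely continuous arcs $x:[0,1]\to R^n$, with norm $|x(0)|+\int|\dot x|$. The maximum norm is written $\|x\|$. The functions $L$ and $l$ take values in $R\cup\{+\infty\}$, so constraints are included, and $l$ is always assumed lower semicontinuous. We put $\Phi(x)=+\infty$ unless the endpoint cost is finite and the integrand has a summable majorant. The Hamiltonian is

$$H(t,x,p)=\sup_v\,\{p\cdot v-L(t,x,v)\}.$$

Rockafellar's *stronger growth condition* is

$$H(t,x,p)\le\mu(t,p)+|x|(\sigma(t)+\rho(t)|p|),\qquad l(a,b)\ge l_0(a)+l_1(b).\tag{1.1}$$

Here $\mu(\cdot,p)$, $\sigma\ge0$ and $\rho\ge0$ are finite and summable. The functions $l_0,l_1$ are bounded below on bounded sets, and at infinity $l_0(a)/|a|\to+\infty$ and $\liminf l_1(b)/|b|>-\infty$. He proved [1, Existence Theorem 2] that the level sets $\{\Phi\le\alpha\}$ are then weakly compact, if $L$ is measurable, convex in $v$, and lower semicontinuous in $(x,v)$.

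Later existence theorems vary the growth hypotheses but keep semicontinuity in $x$ [2–4]. Borel Lagrangians are treated in [5, 6], with a view to the regularity of minimizers or of minimizing sequences. For a *scalar* unknown, De Giorgi, Buttazzo and Dal Maso [7] found that measurability in the state can suffice for semicontinuity of the integral, given suitable behavior at $v=0$. Ambrosio [8, 9] extended this and studied the relaxed functional. For vector arcs, the theories of stratified and regional control [10, 11] have locally finitely many interfaces, on which the velocity–cost sets are assumed or made convex and upper semicontinuous.

Our purpose is to admit measurable dependence on the state in the full setting of [1]: vector arcs, measurable dependence on time, and infinite values. A simple Lagrangian that will be covered is

$$L(t,x,v)=|v|^2+\xi(x_2)v_1v_2,\qquad \xi:R\to[-1,1]\ \text{an arbitrary Borel function}.\tag{1.2}$$

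We call $L$ *layered* if

$$L(t,x,v)=\Lambda(t,x,\zeta(t,x),v),\qquad \zeta(t,x)=\big(\xi_1(\tau_1(t,x)),\dots,\xi_m(\tau_m(t,x))\big),$$

where the following hold.

(a) Each $\tau_j$ is a real $C^1$ function on $R\times R^n$, and each $\xi_j$ is a Borel mapping of $R$ into a compact metric space $Z_j$. We put $Z=Z_1\times\dots\times Z_m$.

(b) $\Lambda(t,x,z,v)\in R\cup\{+\infty\}$ is lower semicontinuous in $(x,z,v)$ and convex in $v$. It is $\mathcal L\times\mathcal B$-measurable, that is, measurable for the product of the Lebesgue sets in $t$ and the Borel sets in the other variables.

(c) For each $r$ there are a summable $\psi$ and a constant $c$ with $\Lambda\ge-\psi(t)-c|v|$ for $|x|\le r$.

The case $m=0$ is that of [1], condition (c) being then a consequence of (1.1).

Existence Theorem 1 gives Rockafellar's conclusion for layered Lagrangians satisfying (1.1) and either of the two hypotheses mentioned in the abstract. Existence Theorem 2 treats a single $\tau$ with no representation given. Besides convexity, lower semicontinuity in $v$ and (1.1), it asks that $H$ be Borel, be upper semicontinuous along each level set of $\tau$, and satisfy a local inequality at tangent velocities. Rockafellar's theorem reappears there as the case $\tau=t$.

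Existence Theorem 3 gives necessity and the envelope when $m=1$, $\nabla_x\tau\ne0$ and $\Lambda$ is finite and continuous. We claim no necessity beyond that case. Nor do our results contain all of [7–9], which also cover multiple integrals and certain unbounded coefficients.

The use of primitives of measurable functions of the state comes from [7], and the Young measure approach to semicontinuity from Balder [12]. Coefficients of the form $\xi_j(\tau_j(t,x))$ occur, under transversality assumptions, in work of Bressan and Shen on differential equations [13]. For a single interface, the principle that each side acts through its own tangential Hamiltonian appears in the junction theory of Imbert and Monneau [14].

## 2. Equivalence with a Control Problem

Problem (P) covers problems with explicit controls, just as in [1]. In this section let $Z$ lie in a Euclidean space, and consider

$$\Psi(x,u)=\int_0^1K\big(t,x(t),\zeta(t,x(t)),\dot x(t),u(t)\big)\,dt+l(x(0),x(1))$$

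for measurable $u:[0,1]\to R^d$. Assume that $K>-\infty$ is $\mathcal L\times\mathcal B$-measurable and lower semicontinuous in $(x,z,v,u)$. Assume also *inf-boundedness*: for fixed $t$ and $\alpha$, the controls $u$ with $K(t,x,z,v,u)\le\alpha$ remain bounded as $(x,z,v)$ ranges over a bounded set.

**EQUIVALENCE THEOREM** (after [1]). *The function $\Lambda=\inf_uK$ is $\mathcal L\times\mathcal B$-measurable and lower semicontinuous in $(x,z,v)$, and the infimum is attained. For the corresponding $L$, one has $\Phi(x)=\min_u\Psi(x,u)$ for every $x\in\mathcal A$.*

*Proof.* Extend $K$ by $+\infty$ for $z\notin Z$, and regard $(x,z)$ as the state, with a dummy velocity for $z$. The assertions about $\Lambda$ are then part of the Equivalence Theorem of [1]. For $x\in\mathcal A$, the set of $(t,u)$ with

$$K(t,x(t),\zeta(t,x(t)),\dot x(t),u)\le L(t,x(t),\dot x(t))$$

is $\mathcal L\times\mathcal B$-measurable, and almost all its $t$-sections are nonempty and closed. It therefore has a measurable selection $u$ [1, Section 2], and $\Psi(x,u)=\Phi(x)$. The inequality $\Psi\ge\Phi$ is evident. ∎

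## 3. Semicontinuity of the Layered Functional

Let $L$ be layered. The rate of change of $\tau_j$ at velocity $v$ is

$$w_j(t,x,v)=\partial_t\tau_j(t,x)+\nabla_x\tau_j(t,x)\cdot v.$$

We call $v$ *tangent* to $\tau_j$ at $(t,x)$ if $w_j(t,x,v)=0$.

Let $C_j(s)$ be the set of limits of sequences $\xi_j(s_k)$ with $s_k\to s$, the value $s_k=s$ being allowed. Put $C(t,x)=\prod_jC_j(\tau_j(t,x))$. Then $\zeta(t,x)\in C(t,x)$, and $C$ has closed graph.

A probability measure $\nu$ on $C(t,x)\times R^n$ is *balanced at* $(t,x)$ if $\int|v|\,d\nu<\infty$ and

$$\int f(z_j)\,w_j(t,x,v)\,d\nu(z,v)=0\tag{3.1}$$

for every $j$ and every bounded Borel function $f$ on $Z_j$ vanishing at $\zeta_j(t,x)$. Thus no value of the $j$th coefficient, other than the actual one, carries a net flux across the level surfaces of $\tau_j$.

The *Jensen condition* holds at $(t,x)$ if every such measure satisfies

$$\int\Lambda(t,x,z,v)\,d\nu\ \ge\ L\Big(t,x,\int v\,d\nu\Big).\tag{3.2}$$

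We give two ways of verifying it.

The *tangential condition* holds at $(t,x)$ if, for each $j$,

$$\Lambda(t,x,z,v)\ge\Lambda(t,x,z^{(j)},v)\quad\text{whenever } z\in C(t,x)\text{ and }w_j(t,x,v)=0.\tag{3.3}$$

Here $z^{(j)}$ is $z$ with its $j$th component replaced by $\zeta_j(t,x)$. This is true, for instance, if $\Lambda$ does not depend on $z_j$ at velocities tangent to $\tau_j$.

An index $j$ is *reversible* at $(t,x)$ if, for some $c\ne\zeta_j(t,x)$, the function $w_j(t,x,v)$ takes both positive and negative values on

$$\{(z,v)\mid z\in C(t,x),\ z_j=c,\ \Lambda(t,x,z,v)<+\infty\}.$$

It is not reversible if $\xi_j$ is continuous at $\tau_j(t,x)$. Nor is it reversible if finiteness of $\Lambda$ forces $w_j\ge0$, as when $\tau_j$ measures age or cumulative extraction.

**PROPOSITION 1.** *If the tangential condition holds at $(t,x)$ and at most one index is reversible there, then the Jensen condition holds at $(t,x)$.*

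*Proof.* We suppress $(t,x)$. For $m=0$ this is Jensen's inequality. Otherwise, number the indices so that none but possibly $j=1$ is reversible. Let $\nu$ be balanced. We may suppose $\int\Lambda\,d\nu<+\infty$, so that $\Lambda$ is finite $\nu$-almost everywhere.

Let $j\ge2$, and condition $\nu$ on $z_j=c$. For almost every $c\ne\zeta_j$, the conditional mean of $w_j$ is zero by (3.1). Since $j$ is not reversible, $w_j$ does not change sign under this conditional measure, and so it vanishes. Hence $\nu$-almost everywhere either $z_j=\zeta_j$ or $w_j=0$. Applying (3.3) successively for $j=2,\dots,m$ gives

$$\Lambda(z,v)\ge\Lambda((z_1,\zeta_2,\dots,\zeta_m),v)\qquad\nu\text{-a.e.}$$

Now let $\bar v(c)$ be the conditional mean of $v$ given $z_1=c$. Since $w_1$ is affine in $v$, (3.1) shows that $\bar v(c)$ is tangent to $\tau_1$ for almost every $c\ne\zeta_1$. Jensen's inequality, then (3.3), then Jensen's inequality again yield

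$$\int\Lambda\,d\nu\ge\int\Lambda((z_1,\zeta_2,\dots,\zeta_m),\bar v(z_1))\,d\nu\ge\int L(\bar v(z_1))\,d\nu\ge L\Big(\int v\,d\nu\Big).\qquad∎$$

Let $\mathcal H(t,x,z,\cdot)$ be the conjugate of $\Lambda(t,x,z,\cdot)$. The *refraction condition* holds at $(t,x)$ if, for every $p$ and every real $\beta>H(t,x,p)$, there are bounded Borel functions $\lambda_j$ on $Z_j$, vanishing at $\zeta_j(t,x)$, such that

$$\mathcal H\Big(t,x,z,\;p+\sum_j\lambda_j(z_j)\nabla_x\tau_j\Big)+\sum_j\lambda_j(z_j)\,\partial_t\tau_j\le\beta\quad\text{for all }z\in C(t,x).$$

This is a form of upper semicontinuity of $H$ in which the normal components of the momentum may be adjusted, as in Snell's law. The inequality is equivalent to

$$\Lambda(t,x,z,v)\ge p\cdot v+\sum_j\lambda_j(z_j)w_j(t,x,v)-\beta\quad\text{for all }z\in C(t,x),\ v\in R^n.\tag{3.4}$$

**PROPOSITION 2.** *The refraction condition at $(t,x)$ implies the Jensen condition there, however many indices are reversible.*

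*Proof.* Integrating (3.4) against a balanced $\nu$ gives $\int\Lambda\,d\nu\ge p\cdot\int v\,d\nu-\beta$. Take the supremum over $p$ and $\beta$. Since $L(t,x,\cdot)$ is convex and lower semicontinuous, it is the conjugate of $H(t,x,\cdot)$, and (3.2) follows. ∎

The *basic growth condition* of [1] requires that, for each $p$ and $r$, the functions $H(\cdot,x,p)$ with $|x|\le r$ have a common real summable majorant. It is implied by (1.1). Since $H$ is convex in $p$, and every ball lies in a cube, it gives for each $r$ and $s\ge0$ a summable $\psi_s\ge0$ with $H\le\psi_s(t)$ for $|x|\le r$, $|p|\le s$. Equivalently,

$$L(t,x,v)\ge s|v|-\psi_s(t)\qquad\text{for }|x|\le r.\tag{3.5}$$

**SEMICONTINUITY THEOREM.** *Suppose that $L$ is layered, the Jensen condition holds for almost every $t$ and all $x$, and $H$ satisfies the basic growth condition. Then for all real $\alpha$ and $r$ the set*

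$$\{x\in\mathcal A\mid\Phi(x)\le\alpha,\ \|x\|\le r\}$$

*is weakly compact, and hence also compact in the maximum norm.*

We need two known facts. Part (i) below is the fundamental theorem on Young measures [12], and part (ii) is in [15].

**PROPOSITION 3.** (i) *Let $Y$ be a complete separable metric space, and let $y_k:[0,1]\to Y$ be measurable functions with uniformly tight distributions. Then there are a subsequence and a measurable family of probability measures $\nu_t$ on $Y$ such that*

$$\int_0^1\!\!\int g(t,y)\,d\nu_t(y)\,dt\le\liminf_k\int_0^1g(t,y_k(t))\,dt.$$

*This holds for every $\mathcal L\times\mathcal B$-measurable $g>-\infty$, lower semicontinuous in $y$, for which the negative parts of $g(t,y_k(t))$ are uniformly integrable. In particular, the integrals converge to the left side if $g$ is continuous in $y$ and the functions $g(t,y_k(t))$ are uniformly integrable.*

(ii) *If $s(\cdot)$ is real and absolutely continuous, and $f$ is bounded and Borel, then $\int_a^bf(s(t))\dot s(t)\,dt=\int_{s(a)}^{s(b)}f$. Moreover, $\dot s=0$ almost everywhere on the inverse image of any null set.*

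**PROPOSITION 4.** *Let $L$ be layered, and let $x_k\to x$ weakly in $\mathcal A$ with $\int L(t,x_k,\dot x_k)\,dt$ bounded above. Then there is a measurable family $\nu_t$ such that, for almost every $t$, $\nu_t$ is balanced at $(t,x(t))$ and $\int v\,d\nu_t=\dot x(t)$, while*

$$\int_0^1\!\!\int\Lambda(t,x(t),z,v)\,d\nu_t\,dt\le\liminf_k\int_0^1L(t,x_k,\dot x_k)\,dt.\tag{3.6}$$

*Proof.* Pass to a subsequence realizing the lower limit. By weak convergence, the $\dot x_k$ are uniformly integrable and $x_k\to x$ uniformly. Apply Proposition 3(i) to

$$y_k(t)=(x_k(t),\zeta(t,x_k(t)),\dot x_k(t))\in R^n\times Z\times R^n,$$

and write $(x',z,v)$ for a point of this space.

Taking $g=|x'-x(t)|$ shows that $\nu_t$ is carried by $\{x'=x(t)\}$, so we regard it as a measure in $(z,v)$. Taking for $g$ the characteristic function of the open set $\{z\notin C(t,x')\}$ shows that $\nu_t$ is carried by $C(t,x(t))\times R^n$. Taking $g=|v|$, and then the components of $v$ restricted to intervals $[0,b]$, shows that $\nu_t$ has finite first moment and mean velocity $\dot x(t)$. The choice $g=\Lambda$, permitted by (c), gives (3.6).

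It remains to prove (3.1). Let $f$ be continuous on $Z_j$. By Proposition 3(ii),

$$\int_0^bf(\zeta_j(t,x_k))\,w_j(t,x_k,\dot x_k)\,dt=\int_{\tau_j(0,x_k(0))}^{\tau_j(b,x_k(b))}f(\xi_j(s))\,ds.$$

The right side converges to the corresponding expression for $x$. On the left, $f(z_j)w_j(t,x',v)$ is continuous and gives a uniformly integrable sequence. Passing to the limit and differentiating in $b$, we obtain

$$\int f(z_j)\,w_j(t,x(t),v)\,d\nu_t=f(\zeta_j(t,x(t)))\,w_j(t,x(t),\dot x(t))$$

for almost every $t$. Let $f$ run through a countable dense set of continuous functions. It follows that, for almost every $t$, the image on $Z_j$ of the signed measure $w_j\nu_t$ is a multiple of the point mass at $\zeta_j(t,x(t))$. This is (3.1). ∎

*Proof of the Semicontinuity Theorem.* Since $l$ is bounded below on bounded sets, there is a constant $\gamma$ with $\int L(t,x,\dot x)\,dt\le\gamma$ on the set in question. By (3.5), for every measurable $E$ and every $s>0$,

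$$s\int_E|\dot x|\le\gamma+\int_0^1\psi_0+\int_E\psi_s.$$

The velocities are therefore uniformly integrable. By the Dunford–Pettis theorem, every sequence $x_k$ in the set has a subsequence converging weakly, and hence uniformly, to some $x$ with $\|x\|\le r$.

Proposition 4, inequality (3.2) and the lower semicontinuity of $l$ give $\Phi(x)\le\liminf\Phi(x_k)\le\alpha$. The set is thus sequentially compact in both topologies, and the Eberlein–Šmulian theorem completes the proof. ∎

*Remark.* The Lagrangian (1.2) satisfies the tangential condition with $m=1$ and $\tau=x_2$. It cannot in general be brought under [1] by modification. Suppose that $\xi$ takes each of the values $\pm1$ on a set of positive measure in every interval, and that a measurable $L'$ agrees with $L$ almost everywhere along every arc. By Fubini's theorem, $L'(t,x,(1,1))=2+\xi(x_2)$ for almost all $(t,x)$. Lower semicontinuity in $x$ would force this function to be at most $1$ almost everywhere, which is false.

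Even for $\xi=\operatorname{sgn}$, convexifying across the interface changes the functional. It lowers the cost of the velocity $(1,0)$ on $x_2=0$ from $1$ to $3/4$.

## 4. Existence of Solutions

Under the hypotheses of the Semicontinuity Theorem, (P) has a solution whenever some minimizing sequence is uniformly bounded. Rockafellar's bound under (1.1) does not depend on semicontinuity, as the following short proof shows.

**PROPOSITION 5.** *If $L$ is $\mathcal L\times\mathcal B$-measurable and (1.1) holds, there is a constant $\gamma$ with $\Phi(x)\ge\|x\|-\gamma$ on $\mathcal A$.*

*Proof.* Choose $\eta\ge0$ such that $l_1(b)+\eta|b|$ is bounded below, and put

$$s=\Big(\eta+1+\int\sigma\Big)\exp\Big(\sqrt n\int\rho\Big).$$

Then $l(a,b)\ge s|a|-\eta|b|-c$ for some $c$.

Let $\varphi(t)$ be the largest of $\mu(t,0)$ and the values of $\mu(t,\cdot)$ at the vertices of $[-s,s]^n$. Any $p$ with $|p|\le s$ is a convex combination of these points, with total weight $|p|/s$ on the vertices. Hence

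$$H(t,x,p)\le\varphi(t)+|x|(\sigma(t)+\sqrt n\,\rho(t)|p|)\qquad\text{for }|p|\le s.$$

Fix $t_0\in(0,1)$. Let $q$ solve $-\dot q=\sigma+\sqrt n\rho q$ on each side of $t_0$, with $q(1)=\eta$ and $q(t_0-)=q(t_0+)+1$. Then $0\le q\le s$. Taking $p=qx/|x|$, and $p=0$ where $x=0$, we find

$$L(t,x,\dot x)\ge\frac d{dt}(q|x|)-\varphi\qquad\text{a.e.}$$

Therefore $\int L\ge\eta|x(1)|+|x(t_0)|-s|x(0)|-\int\varphi$. Adding $l$ gives $\Phi(x)\ge|x(t_0)|-c-\int\varphi$, and $t_0$ was arbitrary. ∎

**EXISTENCE THEOREM 1.** *Let $L$ be layered, and let $H$ and $l$ satisfy the stronger growth condition. Suppose that for almost every $t$, at each $x$, one of the following holds:*

(i) *the tangential condition, with at most one reversible index;*

(ii) *the refraction condition.*

*Then all the level sets $\{x\in\mathcal A\mid\Phi(x)\le\alpha\}$ are weakly compact, and $\Phi$ attains its minimum. If $\Lambda$ arises from $K$ as in Section 2, then $\Psi$ also attains its minimum.*

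*Proof.* The level sets are bounded by Proposition 5. The Jensen condition holds by Propositions 1 and 2. Apply the Semicontinuity Theorem and the Equivalence Theorem. ∎

**COROLLARY.** *Let $L$ be layered with $\tau_j=x_j$ for $j=1,\dots,n$, and let (1.1) hold. Suppose that, for each $j$, replacing $v_j$ by $0$ does not increase $\Lambda$, and that $\Lambda$ is independent of $z_j$ when $v_j=0$. Then the conclusions of Existence Theorem 1 hold.*

*Proof.* Given $z$ and $v$, obtain $v'$ from $v$ by setting to zero each component for which $z_j\ne\zeta_j(t,x)$. For $\beta>H(t,x,p)$,

$$\Lambda(t,x,z,v)\ge\Lambda(t,x,z,v')=L(t,x,v')\ge p\cdot v'-\beta.$$

This is (3.4), with $\lambda_j=-p_j$ away from $\zeta_j(t,x)$. ∎

For instance, the corollary applies to $L=(|v_1|^q+|v_2|^q)^{2/q}$ with $q=1+\xi_1(x_1)\xi_2(x_2)$, for any Borel functions $\xi_j:R\to[0,1]$.

The restriction in (i) cannot be relaxed to two reversible indices, even for scalar arcs.

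*Example.* Let $n=1$, $\tau_1=t-x$, $\tau_2=t+x$, and

$$L(t,x,v)=\frac{v^2}{100}+1_A(t-x)\,1_B(t+x)\,(v^2-1).$$

The tangent velocities are $v=\pm1$, where the second term vanishes. So the tangential condition holds for all Borel sets $A,B$. Also $H\le25p^2+1$.

For $k\ge1$ put $P=4^{-k}$, $N=2^{k+1}$ and $\delta=P/(6N)$. Define $x_k$ by $x_k(0)=-P$ and the following velocity of period $P$. First come $N$ pairs of steps, each pair consisting of velocity $0$ for time $\delta$ and then velocity $-2$ for time $\delta$. For the remaining time $4N\delta$ the velocity is $2$.

Along $x_k$, the function $\tau_1$ rises in each period from $P$ to $5P/3$ and then returns to $P$. These ranges are disjoint for different $k$, and $x_k$ converges weakly to $\bar x(t)=t$.

Let $A$ and $B$ be the sets of values taken by $\tau_1$ and $\tau_2$, respectively, during the steps of velocity $0$ of all the arcs $x_k$. Within one period, all these steps give the same interval of values of $\tau_2$, of length $\delta$. Hence $B$ has measure at most $\sum_k1/(6\cdot2^{k+1})=1/12$.

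Consider the second term of $L$ along $x_k$.

- The steps of velocity $0$ contribute $-1/6$.
- The steps of velocity $-2$ contribute nothing, since $\tau_1\notin A$ almost everywhere on them.
- During the steps of velocity $2$, $\tau_2$ increases at rate $3$ through nonoverlapping intervals. The time spent in $B$ is at most $1/36$, so these steps contribute at most $1/12$.

Thus

$$c_k:=\int L(t,x_k,\dot x_k)\,dt\le\frac1{25}-\frac1{12}<-\frac1{25},\qquad\int L(t,\bar x,\dot{\bar x})\,dt=\frac1{100}.$$

With $l(a,b)=a^2$, the level set $\{\Phi\le0\}$ is therefore not closed.

Existence can fail as well. Add to $\Lambda$ the constraint that $(t,x)$ lie on the graph of $\bar x$ or of some $x_k$. The union of these graphs is closed, and since the ranges of $\tau_1$ are separated, these are the only feasible arcs. Put $l(0,b)=0$ and $l(-4^{-k},b)=-c_k-1/25+1/k>0$, with $l=+\infty$ elsewhere. Then $l$ is lower semicontinuous and (1.1) holds, but $\inf\Phi=-1/25$ is not attained.

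For a single function $\tau$, hypotheses can be placed directly on $H$.

**EXISTENCE THEOREM 2.** *Let $\tau$ be any $C^1$ function on $R\times R^n$. Let $L$ be convex and lower semicontinuous in $v$, and let $H$ and $l$ satisfy the stronger growth condition. Assume also the following.*

(i) *For each $p$, $H(\cdot,\cdot,p)$ is Borel, and its restriction to each level set of $\tau$ is upper semicontinuous.*

(ii) *For almost every $t$, whenever $v$ is tangent to $\tau$ at $(t,x)$ and $\alpha<L(t,x,v)$, there are a neighborhood $O$ of $(t,x)$ in $[0,1]\times R^n$ and a bounded function $\pi:R\to R^n$ such that*

$$\pi(s)\cdot v-H(t',x',\pi(s))\ge\alpha\qquad\text{for }(t',x')\in O,\ s=\tau(t',x').$$

*Then all the level sets of $\Phi$ are weakly compact, and $\Phi$ attains its minimum.*

For $\tau=t$ there are no tangent velocities, so (ii) is empty. Under Rockafellar's hypotheses, (i) then holds by [1, Proposition 4], after a change on a null set of times.

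*Proof.* We construct a layered representation with $m=1$.

Each function $H(t,x,\cdot)$ is either identically $-\infty$, or finite and convex and hence continuous. Therefore

$$L(t,x,v)=\sup\{q\cdot v-H(t,x,q)\mid q\text{ rational}\},\tag{4.1}$$

and in particular $L$ is Borel. By the basic growth condition and the Vitali–Carathéodory theorem, for each positive integer $r$ there is a lower semicontinuous summable $\chi_r:[0,1]\to[0,+\infty]$ with $H\le\chi_r(t)$ for $|x|,|p|\le r$.

Let $i=(O,q,\beta,r,N)$ range over the countable set $I$ of all quintuples in which $O$ is an open ball of $R\times R^n$ with rational center and radius, $q$ and $\beta$ are rational, and $r,N$ are positive integers. Put

$$D_i=\{(t,x)\in O\mid 0\le t\le1,\ \chi_r(t)\le N\}.$$

Define $\xi^i(s)=1$ if $H(t,x,q)\le\beta$ throughout $D_i\cap\{\tau=s\}$, and $\xi^i(s)=0$ otherwise.

The set $\{\xi^i=0\}$ is the projection of the Borel set

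$$\{(s,t,x)\mid(t,x)\in D_i,\ \tau(t,x)=s,\ H(t,x,q)>\beta\},$$

whose $s$-sections are $\sigma$-compact by (i). A Borel set with $\sigma$-compact sections has a Borel projection, by the Arsenin–Kunugui theorem [16, Theorem 18.18]. So $\xi=(\xi^i)$ is a Borel mapping into the compact metrizable space $Z=\{0,1\}^I$.

Let $\Lambda(t,x,z,v)$ be the supremum of $-\mu(t,0)-\sigma(t)|x|$ and of the numbers $q\cdot v-\beta$ over all $i$ with $z^i=1$ and $(t,x)\in D_i$. For fixed $t$, the last two requirements define an open set of $(x,z)$. Thus (b) and (c) hold, and by construction $\Lambda(t,x,\zeta(t,x),v)\le L(t,x,v)$.

Fix a time $t$ at which (ii) holds and every $\chi_r$ is finite. On the remaining null set of times, we may replace $L$ and $\Lambda$ by $+\infty$ without changing $\Phi$. If $q$ and $\beta>H(t,x,q)$ are rational, (i) provides an index $i$ with these entries such that $(t,x)\in D_i$ and $\xi^i(\tau(t,x))=1$. By (4.1), it follows that $\Lambda(t,x,\zeta(t,x),v)=L(t,x,v)$.

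To verify the tangential condition, let $v$ be tangent, let $\alpha<L(t,x,v)$, and let $z=\lim\xi(s_k)$ with $s_k\to\tau(t,x)$. Take $O$ and $\pi$ from (ii). Passing to a subsequence, suppose $p_k=\pi(s_k)\to p$. Choose integers $r\ge|x|+|p|+2$ and $N>\chi_r(t)$. Shrink $O$ to a rational ball containing $(t,x)$ on which $|x'|\le r$.

Let $0<\delta<1$, and take a rational $q$ with $|q-p|<\delta$. For large $k$ we can write $q=(1-\delta)p_k+\delta p_k'$ with $|p_k'|\le r$. By convexity,

$$H(t',x',q)\le(1-\delta)(p_k\cdot v-\alpha)+\delta N$$

whenever $(t',x')\in O$, $\chi_r(t')\le N$ and $\tau(t',x')=s_k$.

Hence, for every rational $\beta>(1-\delta)(p\cdot v-\alpha)+\delta N$, the index $i=(O,q,\beta,r,N)$ has $\xi^i(s_k)=1$ for large $k$. Consequently $z^i=1$, and

$$\Lambda(t,x,z,v)\ge q\cdot v-(1-\delta)(p\cdot v-\alpha)-\delta N.$$

Letting $\delta\to0$ gives $\Lambda(t,x,z,v)\ge\alpha$, which proves (3.3). There is only one function $\tau$, so Existence Theorem 1 applies. ∎

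We finally determine what happens without the tangential condition, when $m=1$ and $\Lambda$ is finite and continuous. Define

$$M(t,x,v)=\begin{cases}\liminf_{y\to x}L(t,y,v)&\text{if }v\text{ is tangent to }\tau\text{ at }(t,x),\\ L(t,x,v)&\text{otherwise,}\end{cases}$$

where $y=x$ is allowed in the lower limit. Let $L^\#(t,x,\cdot)$ be the convex hull of $M(t,x,\cdot)$. Let $\Phi^\#$ be the functional formed from $L^\#$ and $l$.

**EXISTENCE THEOREM 3.** *Let $L$ be layered with $m=1$, with $\nabla_x\tau$ nowhere zero, and with $\Lambda$ finite and continuous in all its variables. Let $H$ and $l$ satisfy the stronger growth condition, and let $l\not\equiv+\infty$.*

(i) *$\Phi^\#$ is the greatest minorant of $\Phi$ on $\mathcal A$ that is lower semicontinuous for uniform convergence. Its level sets are weakly compact, and $\min\Phi^\#=\inf\Phi$.*

(ii) *The level sets of $\Phi$ are all weakly compact if and only if $L(t,\cdot,v)$ is lower semicontinuous at $x$ whenever $v$ is tangent to $\tau$ at $(t,x)$.*

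*Proof.* Since $\tau(t,\cdot)$ is an open mapping, $C(t,x)$ is exactly the set of limits of $\zeta(t,y)$ as $y\to x$. Thus

$$M(t,x,v)=\min_{z\in C(t,x)}\Lambda(t,x,z,v)\qquad\text{for tangent }v.\tag{4.2}$$

The right side is lower semicontinuous in $(t,x,v)$, so $M$ is Borel. By Carathéodory's theorem and the measurable projection theorem, $L^\#$ is measurable along every arc. Inequalities of the form (3.5) pass to $M$ and to $L^\#$. In particular, $L^\#(t,x,\cdot)$ is finite and convex.

*The lower bound.* Let $\nu$ be balanced at $(t,x)$, and let $\bar v(z)$ be its conditional mean velocity given $z$. This velocity is tangent for almost every $z\ne\zeta(t,x)$. By (4.2) and Jensen's inequality,

$$\int\Lambda\,d\nu\ge\int\Lambda(t,x,z,\bar v(z))\,d\nu\ge\int M(t,x,\bar v(z))\,d\nu\ge L^\#\Big(t,x,\int v\,d\nu\Big).$$

If $x_k\to x$ uniformly with $\Phi(x_k)$ bounded above, the velocities are uniformly integrable by (3.5), so the convergence is also weak. Proposition 4 then gives $\Phi^\#(x)\le\liminf\Phi(x_k)$.

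*The upper bound.* Let $\Phi^\#(x)<+\infty$ and $\varepsilon>0$, and put $g(t)=L^\#(t,x(t),\dot x(t))$. By Proposition 3(ii), almost every $t_0\in(0,1)$ has the following properties, where $x_0=x(t_0)$ and $s_0=\tau(t_0,x_0)$:

- $x$ is differentiable at $t_0$, and $t_0$ is a Lebesgue point of $g$;
- either $\dot x(t_0)$ is tangent, or $\int_{s_0-h}^{s_0+h}\operatorname{dist}(\xi(s),\xi(s_0))\,ds=o(h)$.

We claim that for such $t_0$ and all small $h$ there is a Lipschitz arc $y$ on $J=[t_0,t_0+h]$, agreeing with $x$ at both ends, such that

$$\max_J|y-x|\le\varepsilon,\qquad\int_JL(t,y,\dot y)\,dt\le\int_Jg\,dt+\varepsilon h.\tag{4.3}$$

By (4.2), we can write $\dot x(t_0)=\sum_{i=1}^N\theta_iv_i$ as a convex combination with positive weights and

$$\sum_i\theta_i\Lambda(t_0,x_0,z_i,v_i)<g(t_0)+\varepsilon/2.$$

Here $z_i\in C(t_0,x_0)$, and $z_i=\xi(s_0)$ whenever $v_i$ is not tangent. By convexity of $L$, the nontangent terms can be merged into one. So we may suppose that all the $v_i$ are tangent, except possibly $v_N$. If $v_N$ is not tangent, then neither is $\dot x(t_0)$.

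Let $y_0$ be the polygonal arc from $x_0$ with velocities $v_1,\dots,v_N$ on successive intervals $J_i$ of lengths $\theta_ih$. Then $y_0(t_0+h)=x(t_0+h)+o(h)$.

Put $e=\nabla_x\tau(t_0,x_0)$. Near $(t_0,x_0,s_0)$, the implicit function theorem gives a $C^1$ mapping $X(t,a,s)\in a+Re$ with

$$\tau(t,X(t,a,s))=s,\qquad X(t,a,\tau(t,a))=a.$$

For tangent $v$, its derivative at $(t_0,x_0,s_0)$ in the direction $(1,v,0)$ is $v$.

For each tangent $v_i$, choose $s_i$ with $|s_i-s_0|\le h^2$ and $\operatorname{dist}(\xi(s_i),z_i)\le h$. Replace $y_0$ on $J_i$ by $X(t,y_0(t),s_i)$. Since $\tau(t,y_0(t))-s_0=o(h)$ on $J_i$, this moves the arc by $o(h)$. The new velocity is $v_i+o(1)$ uniformly, and the coefficient equals $\xi(s_i)$. The cost of this piece is therefore

$$\theta_ih\,\Lambda(t_0,x_0,z_i,v_i)+o(h).\tag{4.4}$$

If $v_N$ is not tangent, keep $y_0$ on $J_N$. There $\tau(t,y_0(t))$ stays within $O(h)$ of $s_0$, and its derivative is bounded away from zero. By the choice of $t_0$,

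$$\int_{J_N}\operatorname{dist}(\zeta(t,y_0(t)),\xi(s_0))\,dt=o(h).$$

So (4.4) gives the cost of this piece too.

The pieces miss one another, and the prescribed endpoints, by $o(h)$. Close these gaps by corrections of bounded slope supported on intervals of total length $o(h)$. Since $\Lambda$ is bounded on bounded sets, this changes the cost by $o(h)$. This proves (4.3).

By Vitali's covering theorem, countably many disjoint intervals $J\subset(0,1)$ of this kind cover almost all of $[0,1]$. Make the replacement on each of them, and call the result $y$. By (3.5) and (4.3), $\sum_J\int_J|\dot y-\dot x|<\infty$. Thus $y-x$ is the sum of a series converging in $\mathcal A$. We obtain $y\in\mathcal A$, with the same endpoints as $x$, such that $\|y-x\|\le\varepsilon$ and $\Phi(y)\le\Phi^\#(x)+\varepsilon$.

The two bounds identify $\Phi^\#$ as the envelope, and so $\inf\Phi^\#=\inf\Phi$. Its level sets are bounded by Proposition 5, have uniformly integrable velocities by (3.5), and are closed under uniform convergence in $\mathcal A$. They are therefore weakly compact, and (i) is proved.

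In (ii), the stated condition is the tangential condition, by (4.2). Its sufficiency is contained in Existence Theorem 1. Conversely, if the level sets of $\Phi$ are weakly compact, they are closed under uniform convergence, and so $\Phi=\Phi^\#$ by (i). Suppose that

$$\Lambda(t_0,x_0,z,v)<L(t_0,x_0,v)$$

for some tangent $v$ and some $z\in C(t_0,x_0)$. With $s_0=\tau(t_0,x_0)$ and $X$ as above, the $C^1$ arc $X(t,x_0+(t-t_0)v,s_0)$ lies in $\{\tau=s_0\}$, so $\zeta$ and $C$ are constant along it. By continuity, $L^\#<L$ along this arc on some closed interval in $(0,1)$ near $t_0$. Extend that piece to a Lipschitz arc $x$ on $[0,1]$ with finite endpoint cost. Then $\Phi^\#(x)<\Phi(x)<+\infty$, a contradiction. ∎
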